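\documentclass{ifacconf}

\usepackage{amsmath,amssymb,stmaryrd,enumitem,natbib}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dint}[1]{\llbracket #1\rrbracket}

\begin{document}
\begin{frontmatter}

\title{Undecidability of Observational Equivalence\\for P-Time Event Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
P-Time Event Graphs (P-TEGs) describe discrete event systems whose tasks are synchronized and must respect time windows.
We study the problem of deciding whether two P-TEGs with integer time bounds and unobservable disturbances produce the same observations.
The answer depends on an assumption made in the design of the Luenberger observer for P-TEGs, namely that every internal transition can be disturbed.
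Under this assumption, the observations are characterized by an infinite max-plus matrix with a finite description, and the problem is coNP-complete.
If the assumption fails at a single transition of each net, the problem is undecidable, even with one output and no observable input.
Hence, no effective analogue of transfer series characterizes the observations of all P-TEGs.
With three undisturbed transitions, it is also undecidable whether the Luenberger observer, given the complete observation, always returns the best possible lower estimate.
The nets used in the undecidability proofs have unbounded markings.
\end{abstract}

\end{frontmatter}

\section{Introduction}

P-Time Event Graphs (P-TEGs) model production processes in which operations wait for each other and may last neither too little nor too long (\cite{khansa}).
Without upper bounds on the durations, they reduce to timed event graphs (TEGs).
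The system theory of TEGs rests on the $\gamma$-transform, which replaces a net by a matrix of ultimately periodic transfer series (\cite{cohen,baccelli}).
These series can be computed and compared, and optimal controllers and observers are derived from them (\cite{hardouin2010,hardouin2018}).

The $\gamma$-transform is poorly suited to upper bounds.
To design a Luenberger observer for P-TEGs, \cite{tirpak} therefore work with infinite max-plus matrices.
They assume that every internal transition can be delayed by its own unobservable input, and they leave the removal of this assumption, called A4, as an open problem.
Two questions follow.
Can infinite matrices, or any other effective representation, play for P-TEGs the role that transfer series play for TEGs?
And can one recognize the nets for which the observer remains the best possible although A4 fails?

In this paper, we answer both questions.
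A basic test for any such representation is whether it tells when two nets produce the same observations.
Under A4, infinite matrices pass this test, and the comparison is coNP-complete.
If A4 fails at one transition, no effective representation passes it, because the comparison is undecidable.
The second question has a negative answer already for nets in which A4 fails at three transitions.

The obstacle to proving undecidability is that an event graph has no conflicts, no modes, and no input alphabet.
We obtain choices from the earliest firing rule: if an undisturbed transition fires late, then one of its predecessors has fired late, and the observer does not see which.
Memory is provided by the position of a firing time between two clocks with different periods.

\subsection{Related work}

Consistency and weak consistency of P-TEGs whose transitions can all be delayed are decidable in polynomial time (\cite{zr,zbr}).
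We know of no earlier result on the equivalence problem for P-TEGs.
Equivalence problems are undecidable for several models that have explicit choices, including max-plus automata (\cite{krob}), timed automata (\cite{alur}), and labeled Petri nets without or with durations (\cite{jancar,lasota}).
Our reduction borrows a general plan from such proofs, see also \cite{almagor}: a counter machine is simulated imperfectly, and every incorrect simulation is made useless for separating the two systems.

For the decidable cases, we use a sequence of matrices introduced by \cite{declerck} and analyzed by \cite{zr}.
The entries of the relevant Kleene star are computed in \cite{thesis} in time polynomial in their indices; we need time polynomial in the bit length of the indices.
Our finite description of this star is related to the Presburger definability of iterated difference constraints (\cite{comon,konecny}).

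\textbf{Notation.}
We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$, and $\dint{a,b}=\{a,\dots,b\}$.
The transpose of $X$ is $X^\top$.
Vectors and matrices are compared entrywise.

\section{Preliminaries}

This section collects the tools we need; see \cite{baccelli} and \cite{minsky} for details.

\subsection{Max-plus algebra}

On $\R\cup\{\pm\infty\}$, let $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$, where $\eps=-\infty$ is absorbing for $\otimes$.
Products and powers of finite or infinite matrices are taken with these operations; expressions in scalars use ordinary arithmetic.
The identity matrix is $E$, and $\EE$ is the square matrix whose entries are all $0$.

The graph of a square matrix $X$ has an arc of weight $X_{ij}$ from $j$ to $i$ whenever $X_{ij}\neq\eps$.
Entry $(i,j)$ of $X^*=E\oplus X\oplus X^2\oplus\cdots$ is the supremum of the weights of the paths from $j$ to $i$, where paths may repeat nodes.
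We have $x\geq Xx$ if and only if $x=X^*x$.

For a matrix $X$ without entries $+\infty$, left division is given by $(X\backslash v)_j=\inf\{v_i-X_{ij}\mid X_{ij}\neq\eps\}$, and it acts on matrices column by column.
A vector $v$ has the form $X\omega$ if and only if $X(X\backslash v)=v$.

\subsection{Counter machines}

A two-counter machine is a finite program with counters $\kappa_1,\kappa_2\in\N_0$.
An instruction halts, or increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not.

\begin{thm}[\cite{minsky}]\label{th:minsky}
There is a two-counter machine for which the set of all $m\in\N_0$ such that the machine runs forever from $(\kappa_1,\kappa_2)=(m,0)$ is not recursively enumerable.
\end{thm}

\section{P-time event graphs}

We use the model of \cite{tirpak}, without imposing A4.

\subsection{Definition and assumptions}

\begin{defn}
A P-TEG is an ordinary Petri net in which each place $p$ has one upstream transition, one downstream transition, and an interval $[\tau_p^-,\tau_p^+]\cap\R$, with $0\leq\tau_p^-<+\infty$ and $\tau_p^-\leq\tau_p^+\leq+\infty$.
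The time spent in $p$ by each token must belong to this interval.
A TEG is a P-TEG with $\tau_p^+=+\infty$ for all $p$.
\end{defn}

Transitions are internal transitions, outputs, observable inputs, or unobservable inputs.
Inputs fire at arbitrary nonnegative times, and the other transitions fire as early as they can.
Throughout, all finite bounds are integers, there is at least one output, every circuit contains a token, and the following hold:
\begin{enumerate}[label=A\arabic*]
\item every place is either \emph{marked}, with one initial token, or \emph{unmarked}, with none;
\item every input and output is attached to one internal transition, through an unmarked place with interval $[0,+\infty)$;
\item the initial tokens enter their places at time $0$.
\end{enumerate}
An internal transition is \emph{disturbed} if an unobservable input is attached to it, and \emph{undisturbed} otherwise.
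The next property is assumed only where stated:
\begin{enumerate}[label=A\arabic*]\setcounter{enumi}{3}
\item every internal transition is disturbed.
\end{enumerate}

\subsection{Dynamics}

Number the internal transitions and the observable inputs together from $1$ to $n$.
Let $x_i(k)\in\R$ be the time of the $k$-th firing of transition $i$, and set $x_i(0)=0$.
A place $p$ from $j$ to $i$ with $\mu\in\{0,1\}$ initial tokens gives the entries $(A_\mu)_{ij}=\tau_p^-$ and $(U_\mu)_{ji}=-\tau_p^+$.
Parallel places are combined by $\oplus$, and all other entries are $\eps$.

A \emph{trajectory} is a function $x:\N_0\to\R^n$ with $x(0)=0$ such that, for all $k\geq1$,
\begin{gather}
x(k)\geq A_0x(k)\oplus A_1x(k-1),\label{eq:lower}\\
x(k)\geq U_0x(k)\oplus x(k-1),\quad x(k-1)\geq U_1x(k),\label{eq:upper}
\end{gather}
\emph{with equality in the rows of \eqref{eq:lower} that belong to undisturbed transitions}.
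Unobservable inputs have been eliminated here.
Indeed, an input $w$ attached to transition $i$ turns row $i$ into an equality with the additional term $w(k)$, and every solution of the inequality is obtained by taking $w=x_i$.
A P-TEG is \emph{consistent} if it has a trajectory.

\subsection{Infinite vector representation}

We regard $x$ as a vector indexed by the \emph{nodes} $(i,k)$, and call $k$ the \emph{level} of the node.
Put
\[
M_0=A_0\oplus U_0,\qquad M_+=A_1\oplus E,\qquad M_-=U_1 .
\]
Let $M$ be the infinite matrix with $n\times n$ blocks $M^{00}=\EE$ and
\[
M^{kk}=M_0,\quad M^{k,k-1}=M_+,\quad M^{k-1,k}=M_-\quad(k\geq1),
\]
and with $\eps$ elsewhere.
For $x(0)=0$, the inequalities \eqref{eq:lower} and \eqref{eq:upper} read $x\geq Mx$.
Note that $M$ does not record which transitions are disturbed.

By A2, an output fires together with its internal transition.
The firing times of the observable inputs and of the outputs thus form a vector $v=Cx$, where $C$ selects the same components at each level, including level $0$.
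We call $v$ the \emph{observation} of $x$.
Given the complete observation, the Luenberger observer of \cite{tirpak} returns, in the present notation,
\begin{equation}\label{eq:observer}
\hat x=M^*C^\top v .
\end{equation}
This is the least solution of $x\geq Mx$ and $Cx=v$.

\section{Problem description and main results}

\begin{defn}
The \emph{behavior} $\B(\G)$ of a P-TEG $\G$ is the set of observations of its trajectories.
Two P-TEGs with the same observable inputs and outputs are \emph{equivalent} if their behaviors coincide.
The Luenberger observer is \emph{tight} for $\G$ if, for every $v\in\B(\G)$, the vector \eqref{eq:observer} is the infimum of the trajectories with observation $v$.
\end{defn}

Tightness means that no method can extract a larger guaranteed lower estimate from $v$.
It holds under A4, since $\hat x$ is then a trajectory.

\begin{exmp}
Let $x_1$ be disturbed, with a marked self-loop of interval $[1,2]$.
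Let an unmarked place with interval $[0,+\infty)$ lead from $x_1$ to an observed transition $x_2$.
Then $\hat x_1(k)=k$ for every observation.
If $x_2$ is disturbed, the behavior consists of all nondecreasing $v$ with $v(0)=0$ and $v(k)\geq k$, and the observer is tight.
Otherwise $x_2=x_1$, the increments of $v$ lie in $[1,2]$, and the observer is not tight.
\end{exmp}

Our main result is the following.

\begin{thm}\label{th:main}
Equivalence of P-TEGs is undecidable.
More precisely, from $N\in\N$ one can construct consistent P-TEGs $\G_N$ and $\G_N^0$ such that the set of all $N$ for which they are equivalent is not recursively enumerable, and:
\begin{enumerate}[label=(\alph*)]
\item each net has one output, no observable input, and exactly one undisturbed transition;
\item the two nets differ only in the upper bound of one place, and $N$ affects only the interval of one other place;
\item every internal transition has a marked self-loop with lower bound at least $1$.
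\end{enumerate}
\end{thm}

By (b), the number of transitions is fixed.
By (c), the result does not rely on infinitely many internal events occurring in finite time.

\begin{thm}\label{th:observer}
It is undecidable whether the Luenberger observer is tight for a given consistent P-TEG with one output, no observable input, and three undisturbed transitions.
\end{thm}

The nets of Theorem~\ref{th:main} have an undisturbed transition, have finite upper bounds, and are not strongly connected.
Each of these three features is needed.

\begin{thm}\label{th:decidable}
Equivalence of two P-TEGs is
\begin{enumerate}[label=(\roman*)]
\item coNP-complete, with bounds written in binary, if both satisfy A4;
\item decidable if both are TEGs;
\item decidable if each has no observable input, satisfies (c), and has internal transitions that form a strongly connected net.
\end{enumerate}
\end{thm}

Theorems~\ref{th:main} and~\ref{th:observer} are proven in Section~\ref{se:undecidable}, and Theorem~\ref{th:decidable} in Section~\ref{se:decidable}.

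\section{Undecidability}\label{se:undecidable}

We first replace the counter machine by a device that uses one increasing number and two clocks.
We then let this number be a firing time.

\subsection{Computing between two clocks}

\begin{defn}
A \emph{wedge automaton} has states $\dint{1,P}$, with $P\geq2$.
Each state $q<P$ has a step length $\delta_q\in\dint{1,8}$, a clock index $i_q\in\{1,2\}$, and two successors $q^+$ and $q^-$, which may coincide.
For an input $N\in\N$, put
\[
W_1(j)=6j,\qquad W_2(j)=7j+N-1 .
\]
The run starts from $(q_0,t_0)=(1,0)$ and halts at step $j$ if $q_j=P$.
Otherwise, with $q=q_j$,
\begin{equation}\label{eq:run}
t_{j+1}=t_j+\delta_q,\quad
q_{j+1}=\begin{cases}q^+&\text{if }t_{j+1}\leq W_{i_q}(j+1),\\ q^-&\text{otherwise.}\end{cases}
\end{equation}
In the first case, we say that the test of step $j$ \emph{succeeds}.
\end{defn}

\begin{prop}\label{pr:wedge}
There is a wedge automaton for which the set of inputs with an infinite run is not recursively enumerable.
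\end{prop}
\begin{pf}
Call $\eta=t_j-6j$ the height and $N+j$ the width.
A step increases the width by $1$ and can change the height by any amount in $\dint{-5,2}$.
Clock~1 tests whether $\eta\leq0$, and clock~2 tests whether $\eta$ is smaller than the width.

We simulate the machine of Theorem~\ref{th:minsky} with Minsky's encoding by prime powers.
At the start of each instruction, the height is $0$ and the width is $V=2^e3^{\kappa_1}5^{\kappa_2}$ for some $e\in\N_0$.
Initially, this holds for $N=3^m$.
Let $\pi\in\{3,5\}$ be the prime of the counter used by the instruction.

First, the automaton raises the height by $2$ per step until the test of clock~2 fails.
After $s$ steps, this test reads $2s<V+s$.
The ascent therefore takes exactly $V$ steps, and ends with height and width $2V$.
By counting these steps modulo $\pi$, the automaton learns whether $\pi$ divides $V$, that is, whether the counter is positive.

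It then selects $(\rho,\rho')=(\pi,1)$ for an increment, $(8,\pi)$ for a decrement, and $(2,1)$ if the tested counter is zero.
It repeats a block of $\rho-\rho'$ steps.
The last step of the block lowers the height by $\rho'$ and tests clock~1; the other steps keep the height and have $q^+=q^-$.
Since $\rho'$ divides $2V$, the test first succeeds after $2V/\rho'$ blocks.
At that point, the height is $0$ and the width is $2V\rho/\rho'$, which encodes the updated counters.

Each instruction requires finitely many states, and the halting instructions are represented by state $P$.
\hfill$\blacksquare$
\end{pf}

For instance, from $V=3$, an increment of $\kappa_2$ takes $3$ ascending steps and $6$ blocks of $4$ steps, and leads to $V=30$.

\subsection{Construction of the nets}

Fix the automaton of Proposition~\ref{pr:wedge}, and put $D=9P$ and $T=D+1$.
We use the same symbol for a transition and its firing times, and all formulas below are for $k\geq1$.
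Property (c) is postponed to a final change of variables.
All internal transitions are disturbed, except for the one named $z$.

\emph{Clocks.}
Transitions $b_0,b_1,b_2$ have marked self-loops with intervals $[0,0]$, $[6,6]$, $[7,7]$, so that $b_0(k)=0$, $b_1(k)=6k$, and $b_2(k)=7k$.
Every other internal transition has a marked self-loop with interval $[0,+\infty)$.
Unmarked places with one-point intervals lead from $b_1$ and $b_2$ to transitions $c_1$ and $c_2$, and are chosen so that
\[
c_1(k)=T+6(k-1),\quad c_2(k)=T+7(k-1)+P(N-1).
\]

\emph{Output.}
The output is attached to a transition $y$.
An unmarked place from $b_0$ with interval $[T+1,+\infty)$ imposes $y(k)\geq T+1$.

\emph{Synchronization.}
The net contains finitely many transitions called \emph{guesses}, listed in Table~\ref{ta:guesses}.
Unmarked places lead to $z$ from every guess, with interval $[0,+\infty)$, and from $b_0$, with interval $[D,+\infty)$.
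Unmarked places lead to a further transition $z'$ from $z$, with interval $[0,0]$, and from $b_0$, with interval $[T,+\infty)$.
As $z$ is undisturbed and the guesses are nondecreasing, we obtain
\begin{gather}
z'(k)=z(k)=\max\Big(D,\ \max_{\alpha\text{ guess}}\alpha(k)\Big),\label{eq:z}\\
z(k)\geq T.\label{eq:start}
\end{gather}

\emph{Conditions on the guesses.}
For states $q<P$ and $r$, consider the following conditions on a guess $\alpha$:
\begin{align*}
\mathrm{now}(r)&:& \alpha(k)+r&\leq y(k+r),\\
\mathrm{next}(q,r)&:& \alpha(k)+P\delta_q+r&\leq y(k+P+r),\\
\mathrm{test}(q)&:& \alpha(k)+P\delta_q&\leq c_{i_q}(k+P),\\
\mathrm{go}(q)&:& \alpha(k)+P\delta_q&\leq z'(k+P).
\end{align*}
Table~\ref{ta:guesses} specifies which of them are imposed on each guess.
The guesses $a_q^\pm$ advance the simulation, and $h$ ends it in the halting state.
The guesses $f_q$ and $f_{r,r'}$, called \emph{alarms}, end it when $y$ does not describe the run correctly.

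\begin{table}[ht]
\centering
\caption{The guesses and their conditions.}\label{ta:guesses}
\begin{tabular}{lll}
\hline
guess & defined for & conditions\\
\hline
$a_q^+$ & $q<P$ & now$(q)$, next$(q,q^+)$, test$(q)$, go$(q)$\\
$a_q^-$ & $q<P$ & now$(q)$, next$(q,q^-)$, go$(q)$\\
$f_q$ & $q<P$, $q^+\neq q^-$ & now$(q)$, next$(q,q^-)$, test$(q)$\\
$f_{r,r'}$ & $r<r'$ & now$(r)$, now$(r')$\\
$h$ & & now$(P)$\\
\hline
\end{tabular}
\end{table}

Each condition has the form $\alpha(k)+\tau\leq\beta(k+m)$, with $m\geq1$, $0\leq\tau\leq D$, and $\beta\in\{y,c_1,c_2,z'\}$.
We realize it by a chain of $m$ marked places from $\alpha$ to $\beta$.
The last place has interval $[\tau,+\infty)$, and the others have interval $[0,0]$.
The $i$-th intermediate transition of the chain then fires at the times $\alpha(\max(k-i,0))$.
Besides the desired condition, the chain only imposes $\beta(k)\geq\tau$ for $k\leq m$, which holds because $\beta(k)\geq D$.

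This defines $\G_N$.
The net $\G_N^0$ is obtained by changing the interval of the self-loop of $h$ to $[0,0]$.
Its trajectories are those of $\G_N$ in which $h$ is identically $0$.

\subsection{Comparing the behaviors}

Let $(q_j,t_j)$ be the run on input $N$, and let $J$ be its halting step, with $J=\infty$ if it does not halt.
For integers $0\leq j\leq J$, put
\[
k_j=1+Pj,\qquad \theta_j=T+Pt_j .
\]
Let $y$ be nondecreasing, with $y(0)=0$ and $y(1)\geq T+1$.
We say that $y$ \emph{shows} state $r$ at step $j$ if $y(k_j+r)\geq\theta_j+r$.
A guess $\alpha$ is \emph{admissible} at step $j$ if its conditions other than go hold for $k=k_j$ when $\alpha(k)$ is replaced by $\theta_j$.
After this replacement,
\begin{itemize}
\item now$(r)$ says that $y$ shows $r$ at step $j$;
\item next$(q_j,r)$ says that $y$ shows $r$ at step $j+1$;
\item test$(q_j)$ says that the test of step $j$ succeeds.
\end{itemize}
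The last two items concern $j<J$, and follow from $\theta_{j+1}=\theta_j+P\delta_{q_j}$ and $c_i(k_{j+1})=T+PW_i(j+1)$.

A \emph{certificate} for $y$ is a nonempty, finite or infinite sequence of guesses $\alpha_0,\alpha_1,\dots$, with indices at most $J$, such that:
\begin{itemize}
\item each $\alpha_j$ is admissible at step $j$;
\item each $\alpha_j$ that is not the last is $a_{q_j}^+$ or $a_{q_j}^-$;
\item the last guess, if there is one, is an alarm or $h$.
\end{itemize}

\begin{prop}\label{pr:build}
If $y$ has a certificate, then $y\in\B(\G_N)$.
If this certificate does not contain $h$, then $y\in\B(\G_N^0)$.
\end{prop}
\begin{pf}
For each guess $\alpha$, define
\[
\alpha(k)=\max\big(\{0\}\cup\{\theta_j\mid \alpha_j=\alpha,\ k_j\leq k\}\big).
\]
Define $z$ and $z'$ by \eqref{eq:z}, and give the clocks and the intermediate transitions their forced values.
All these sequences are nondecreasing.
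Moreover, $z(k_j)\geq\theta_j$ for every index $j$ of the certificate, which for $j=0$ yields \eqref{eq:start}.

It remains to check each condition $\alpha(k)+\tau\leq\beta(k+m)$.
If $\alpha(k)=0$, it follows from $\tau\leq D$.
Otherwise, $\alpha(k)=\theta_j$ for some $j$ with $\alpha_j=\alpha$ and $k_j\leq k$, and it suffices to show that $\theta_j+\tau\leq\beta(k_j+m)$.
For now, next, and test, this is admissibility.
For go, the guess is $a_{q_j}^\pm$ and is not the last one, so $z'(k_{j+1})\geq\theta_{j+1}=\theta_j+P\delta_{q_j}$.

If the certificate does not contain $h$, then $h$ is identically~$0$ by construction.
\hfill$\blacksquare$
\end{pf}

\begin{prop}\label{pr:extract}
In every trajectory of $\G_N$, the output $y$ has a certificate with the following property: if it contains $h$, then $J<\infty$ and $h(k_J)\geq\theta_J$.
\end{prop}
\begin{pf}
We choose the guesses one after the other, maintaining the invariant
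\begin{equation}\label{eq:invariant}
y\text{ shows }q_j\text{ at step }j,\qquad z(k_j)\geq\theta_j .
\end{equation}
For $j=0$, it follows from $y(2)\geq T+1$ and \eqref{eq:start}.

Assume \eqref{eq:invariant}.
If an alarm is admissible at step $j$, we end the certificate with it.
Otherwise, no $f_{r,r'}$ is admissible, so $q_j$ is the only state shown at step $j$.
Since $\theta_j>D$, equation \eqref{eq:z} provides a guess $\alpha_j$ with $\alpha_j(k_j)\geq\theta_j$.
This guess is admissible, and hence is not an alarm.
Its condition now must refer to $q_j$.

If $q_j=P$, then $j=J$ and $\alpha_j=h$, and the certificate ends with the required property.

If $q=q_j<P$, then $\alpha_j=a_q^\pm$, and go$(q)$ gives $z(k_{j+1})\geq\theta_{j+1}$.
If $\alpha_j=a_q^+$, the test succeeds, so $q_{j+1}=q^+$, and $y$ shows this state at step $j+1$.
If $\alpha_j=a_q^-$, then $y$ shows $q^-$ at step $j+1$.
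In this case, $q^+=q^-$ or the test fails, since otherwise $f_q$ would be admissible.
Therefore $q_{j+1}=q^-$.
In both cases, \eqref{eq:invariant} holds for $j+1$.
\hfill$\blacksquare$
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{th:main}.}
Clearly, $\B(\G_N^0)\subseteq\B(\G_N)$.
Both nets are consistent, because $f_{1,2}$ alone is a certificate for the output with $y(k)=T+2$ for all $k\geq1$.

If $J=\infty$, the certificate of Proposition~\ref{pr:extract} never contains $h$.
By Proposition~\ref{pr:build}, the nets are equivalent.

If $J<\infty$, define $y^\circ(0)=0$, $y^\circ(1)=T+1$, and
\begin{equation}\label{eq:witness}
y^\circ(k_j+r)=\begin{cases}\theta_j+r&\text{if }r=q_j,\\ \theta_j+r-1&\text{otherwise,}\end{cases}
\end{equation}
for $j\in\dint{0,J}$ and $r\in\dint{1,P}$, and keep $y^\circ$ constant afterwards.
This sequence is nondecreasing, since $q_0=1$ and $\theta_{j+1}\geq\theta_j+P$.
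At each step $j\leq J$, it shows $q_j$ and no other state.
Choosing $a_{q_j}^+$ when the test succeeds, $a_{q_j}^-$ when it fails, and $h$ at step $J$ gives a certificate.
Thus $y^\circ\in\B(\G_N)$.

No alarm is admissible for $y^\circ$ at any step.
This is clear for $f_{r,r'}$.
Admissibility of $f_q$ would require $q=q_j<P$ and a successful test, but then only $q^+\neq q^-$ is shown at step $j+1$.
Every certificate for $y^\circ$ therefore ends with $h$.
By Proposition~\ref{pr:extract}, $h(k_J)>0$ in every trajectory with output $y^\circ$, so $y^\circ\notin\B(\G_N^0)$.

Hence, the nets are equivalent exactly when the run is infinite, and Proposition~\ref{pr:wedge} applies.
Properties (a) and (b) hold by construction.
To obtain (c), add $1$ to both bounds of every marked place.
The map $x(k)\mapsto x(k)+k$ is a bijection between the old and the new trajectories: it transforms each place constraint and each equality in \eqref{eq:lower} accordingly, and monotonicity is implied in both nets by the self-loops.
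Thus, consistency and equivalence are unchanged.
\hfill$\blacksquare$
\end{pf*}

\begin{cor}\label{co:consequences}
No algorithm assigns to all P-TEGs finite descriptions of objects whose equality is decidable, in such a way that the objects are equal exactly when the nets are equivalent.
Moreover, it is undecidable whether attaching an unobservable input to a given transition changes the behavior of a P-TEG.
\end{cor}
\begin{pf}
Such an algorithm would decide equivalence.
For the second claim, remove the unobservable input of $h$ from $\G_N$.
Its self-loop is then the only upstream place of $h$, so the resulting net has the trajectories of $\G_N^0$.
\hfill$\blacksquare$
\end{pf}

\subsection{Tightness of the Luenberger observer}

We now place $\G_N$ and $\G_N^0$ side by side, so that either can explain the output.

\begin{pf*}{Proof of Theorem~\ref{th:observer}.}
We use the nets as they were before the final change of variables.
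Keep one copy of the clocks and of $y$.
Connect to them two copies of the remaining transitions, copy~1 as in $\G_N$ and copy~2 as in $\G_N^0$.
In both copies, delete the place that imposes \eqref{eq:start}.

Add disturbed transitions $s_1,s_2,g'$ and an undisturbed transition $g$, with the usual self-loops.
Add unmarked places from $s_i$ to $z_i'$ and to $g$ with interval $[0,+\infty)$, from $g$ to $g'$ with interval $[0,0]$, and from $b_0$ to $g'$ with interval $[T,+\infty)$.
For $k\geq1$, they impose
\begin{equation}\label{eq:select}
s_i(k)\leq z_i(k),\quad g'(k)=g(k)=s_1(k)\oplus s_2(k)\geq T .
\end{equation}
The undisturbed transitions are $z_1$, $z_2$, and $g$.

Call copy $i$ \emph{idle} if, for $k\geq1$, its guesses, its intermediate transitions, and $s_i$ equal $0$, while $z_i$ and $z_i'$ equal $D$.
An idle copy satisfies all its own constraints.
Thus, a trajectory of $\G_N$ in copy~1, or of $\G_N^0$ in copy~2, extends to a trajectory of the new net: leave the other copy idle, and set $g$, $g'$, and the remaining $s_i$ to $T$.
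In particular, the new net is consistent.
Conversely, by \eqref{eq:select}, every trajectory has $s_i(1)\geq T$ for some $i$.
For such an $i$, copy $i$ satisfies \eqref{eq:start} and yields a trajectory of the corresponding original net.

Fix an observation $y$.
Let $\xi$ be the vector with this $y$, the forced values of the clocks, both copies idle, and $g(k)=g'(k)=T$ for $k\geq1$.
It satisfies $\xi\geq M\xi$; only the equality for $g$ fails.
Each entry of $\xi$ is observed or is a lower bound implied by $x\geq Mx$ and $x(0)=0$.
For $g$, this bound comes from $g\geq g'\geq T$.
Hence $\hat x=\xi$.

If $J=\infty$, then $y\in\B(\G_N)=\B(\G_N^0)$.
There are thus two trajectories with output $y$, one for each choice of the idle copy, and their minimum is $\xi$.
The observer is tight.

If $J<\infty$, then $y^\circ$ from \eqref{eq:witness} is an observation, but it is not in $\B(\G_N^0)$.
Every trajectory with this output has $s_1(1)\geq T$, whereas $\xi$ has $s_1(1)=0$.
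The observer is not tight.

By Proposition~\ref{pr:wedge}, tightness is undecidable.
\hfill$\blacksquare$
\end{pf*}

\begin{rem}
The change of variables that gives (c) also preserves tightness.
Note that Theorems~\ref{th:main} and~\ref{th:observer} concern properties of all observations of a net.
They do not assert that the best estimate for one given finite observation is uncomputable.
\end{rem}

\section{Decidable cases}\label{se:decidable}

\subsection{A finite description of $M^*$}

An \emph{excursion} is a path in the graph of $M$ that starts and ends at a level $l\geq1$ and never goes below it.
The supremal weights of the excursions that rise by at most $d$ levels do not depend on $l$, and are given by
\[
\Pi_0=M_0^*,\qquad \Pi_{d+1}=(M_0\oplus M_-\Pi_dM_+)^* .
\]
Put $\Pi=\Pi_{n^2}$, $\Phi=\Pi M_+$, and $\Psi=M_-\Pi$.
The solvability test below is essentially that of \cite{zr}; we include its proof together with that of \eqref{eq:factor}.

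\begin{prop}\label{pr:factor}
The inequality $x\geq Mx$ has a real solution if and only if $\Pi$ has no entry $+\infty$, $\Pi_{n^2+1}=\Pi$, and $M_-\Pi M_+\leq\EE$.
In this case, for all $k,l\in\N_0$,
\begin{equation}\label{eq:factor}
(M^*)^{kl}=\Phi^k\EE\Psi^l\oplus\bigoplus_{m=1}^{\min(k,l)}\Phi^{k-m}\Pi\Psi^{l-m}.
\end{equation}
\end{prop}
\begin{pf}
Suppose that a real solution exists.
Then path weights between two given nodes are bounded above.
The solution is constant on level $0$, so $M_-\Pi M_+\leq\EE$.

Consider an excursion that rises by more than $n^2$ levels, and fix a highest point.
For each level, record the transitions at its last visit before this point and at its first visit after it.
Two levels have the same record.
The ascending and descending pieces between them can be jointly repeated or jointly deleted, after translating the part in between.
Repetition cannot give unbounded weights, so deletion does not decrease the weight.
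By induction on the length, $\Pi_d=\Pi$ for all $d\geq n^2$.

Conversely, assume the three conditions.
Then $\Pi$ accounts for all excursions, and paths between nodes of level $0$ have weight at most $0$.
Take a path from level $l$ to level $k$ with lowest level $m$.
Cut it at its first visits to levels $l-1,\dots,m$ and at its last visits to levels $m,\dots,k-1$.
The descending pieces give $\Psi^{l-m}$, and the ascending ones give $\Phi^{k-m}$.
The middle piece gives $\Pi$ if $m\geq1$, and $\EE$ if $m=0$.
Every such concatenation is a path, which proves \eqref{eq:factor}.
In particular, $M^*$ has no entry $+\infty$.
As $M_+\geq E$, its first column is a real solution.
\hfill$\blacksquare$
\end{pf}

Let $\sigma=n!$.
When two nets are compared, we take for $n$, in this definition and in the next proof, the larger of their dimensions.
An integer is \emph{small} if its bit length is bounded by a fixed polynomial in the size of the input.

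A \emph{piece} is a function on $\N_0^2$ that takes the value $c+s\lambda+s'\lambda'$ at the points
\[
(k_0,l_0)+s\,d+s'd',\qquad s,s'\in\N_0,
\]
and the value $\eps$ elsewhere.
Here, $d$ and $d'$ are two distinct vectors among $(\sigma,0)$, $(0,\sigma)$, and $(\sigma,\sigma)$.
Moreover, $k_0,l_0\in\N_0$, $c\in\Z$, and $\lambda,\lambda'\in\Z\cup\{\eps\}$, with the convention $0\cdot\eps=0$.
Pieces take the place of the periodic terms of a transfer series.

\begin{prop}\label{pr:pieces}
If $x\geq Mx$ has a real solution, each function $(k,l)\mapsto(M^*)^{kl}_{ij}$ is the maximum of a finite, computable set of pieces with small parameters.
\end{prop}
\begin{pf}
The real entries of $\Pi$ are weights of elementary paths on at most $n(n^2+1)$ nodes.
Thus $\Pi$, $\Phi$, and $\Psi$ have small entries.

Let $X$ be $\Phi$ or $\Psi$, and fix indices $a,b$.
Consider the triples $(r,c,\lambda)$ in which $r\leq n^2+n\sigma$ and $c$ are the length and weight of a path from $b$ to $a$ in the graph of $X$, and $\lambda$ is either $\eps$ or $\sigma$ times the mean weight of an elementary circuit meeting this path.
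We claim that
\begin{equation}\label{eq:powers}
(X^m)_{ab}=\max\{c+s\lambda\mid m=r+s\sigma,\ s\in\N_0\},
\end{equation}
where the maximum ranges over all these triples.
The inequality $\geq$ follows by inserting copies of the circuit.
For $\leq$, cut a path of length $m$ at the first visits to its nodes, and delete elementary circuits within each part.
What remains has length at most $n^2$ and visits the same nodes.
Group the deleted circuits of each length into bundles of total length $\sigma$.
The leftover circuits have total length less than $n\sigma$, and we reinsert them.
Each bundle weighs at most $\sigma$ times the largest mean weight of a deleted circuit.
This proves \eqref{eq:powers}.

Now substitute \eqref{eq:powers} into \eqref{eq:factor}.
The first term yields pieces with directions $(\sigma,0)$ and $(0,\sigma)$.
In the sum, write $m=m_0+s''\sigma$ with $m_0\in\dint{1,\sigma}$.
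We obtain finitely many families of values $c+s\lambda+s'\lambda'$ at the points
\[
(k_0,l_0)+s(\sigma,0)+s'(0,\sigma)+s''(\sigma,\sigma).
\]
Exchanging one unit of $s''$ for one unit of both $s$ and $s'$ keeps the point and adds $\lambda+\lambda'$ to the value.
Thus, the maximum is attained with $s''=0$ if $\lambda+\lambda'\geq0$, and with $s=0$ or $s'=0$ otherwise.
Each of these restrictions is a piece.
\hfill$\blacksquare$
\end{pf}

\subsection{Nets satisfying A4}

Define $H=CM^*C^\top$.
The objects associated with a second net $\G'$ are primed.
The next proposition shows that $H$ is a complete invariant.

\begin{prop}\label{pr:invariant}
If $\G$ is consistent and satisfies A4, then $\B(\G)$ is the set of real vectors $v$ with $v(0)=0$ and $v\geq Hv$.
For two such nets, $\B(\G)\subseteq\B(\G')$ if and only if $H'\leq H$.
\end{prop}
\begin{pf}
Every observation satisfies the two conditions.
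Conversely, given such a vector $v$, let $x=M^*C^\top v$.
Then $x\geq Mx$ and $Cx=Hv=v$.
It follows that $x(0)=0$ and $x\geq0$.
We must exclude entries $+\infty$.

Call a node \emph{anchored} if some path leads from it to level $0$.
At such a node, $x$ is finite.
Fix a node $(i,k)$ with $k\geq1$, and a path that reaches it from a level above $k+n$.
Among the first visits of this path to the levels $k+n,\dots,k$, two occur at the same transition.
Repeating the descending piece between them, translated downward, leads to level $0$.
So the path contains an anchored node of level at most $k+n$.
Therefore, $x_i(k)$ is at most the maximum of $(M^*)_{(i,k),\nu}+x_\nu$ over the finitely many observed or anchored nodes $\nu$ of level at most $k+n$.
Hence $x$ is real, and by A4 it is a trajectory.

It follows that $H'\leq H$ implies $\B(\G)\subseteq\B(\G')$.
For the converse, we use columns of $M^*$ as trajectories, as in \cite{tirpak}.
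Fix nodes $\nu,\nu'$, and let $x^\circ$ be the first column of $M^*$.
For $\lambda\in\R$, the vector $x=x^\circ\oplus\lambda\otimes(M^*)_{\cdot,\nu'}$ is a real solution of $x\geq Mx$.
Subtracting its common value on level $0$ makes it a trajectory.
As $\lambda\to+\infty$, the difference $x_\nu-x_{\nu'}$ tends to $(M^*)_{\nu\nu'}$.
Thus, each entry of $H$ is the infimum over $\B(\G)$ of the corresponding difference, and inclusion of the behaviors gives $H'\leq H$.
\hfill$\blacksquare$
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{th:decidable}(i).}
Proposition~\ref{pr:factor} tests consistency in polynomial time, so we may assume that both nets are consistent.
They are then inequivalent exactly when $H^{kl}_{ab}\neq(H')^{kl}_{ab}$ for some $a,b,k,l$.

Fix $a$, $b$, and the residues of $k$ and $l$ modulo $\sigma$.
In the variables $\lfloor k/\sigma\rfloor$ and $\lfloor l/\sigma\rfloor$, every piece is affine on a possibly empty polyhedron and equals $\eps$ outside it.
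By Proposition~\ref{pr:pieces}, the set on which the two entries differ is therefore a finite union of sets of integer points of polyhedra, defined by inequalities with small coefficients.
If a rational polyhedron contains an integer point, it contains one whose bit length is polynomial in the dimension and in the size of the largest defining inequality, regardless of the number of inequalities (\cite[Section~17.1]{schrijver}).
Hence, if the nets are inequivalent, a difference occurs for small $k$ and $l$.

Such a difference can be checked in polynomial time.
Indeed, $S_m=\bigoplus_{j=0}^{m-1}\Phi^j\Pi\Psi^j$ satisfies $S_{m+m'}=S_m\oplus\Phi^mS_{m'}\Psi^m$, so it can be computed by repeated doubling.
The sum in \eqref{eq:factor} equals $\Phi^{k-m}S_m\Psi^{l-m}$ for $m=\min(k,l)$.
Thus, equivalence is in coNP.

For hardness, we use the encoding by primes of \cite{stockmeyer}.
Given a formula in 3-CNF, let an integer $k$ make the $i$-th variable true exactly when the $i$-th prime divides $k$.
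Every assignment arises from some $k\geq1$.
For a clause $c$, let $\chi_c(k)$ be $1$ if $k$ falsifies $c$, and $0$ otherwise.
This function has a period $\pi_c$ of polynomial magnitude, a product of at most three of the primes.

Build a circuit of $\pi_c$ marked places through a transition $x_c$, giving the $j$-th place upstream of $x_c$ the lower bound $1+\chi_c(j)-\chi_c(j-1)\geq0$.
The earliest possible value of $x_c(k)$ is $k+\chi_c(k)-\chi_c(0)$.
Connect each $x_c$ to a common observed transition by an unmarked place with lower bound $\chi_c(0)$.
Let all upper bounds be infinite and all internal transitions disturbed.
The behavior consists of the nondecreasing $v$ with $v(0)=0$ and
\[
v(k)\geq k+\max_c\chi_c(k)\qquad(k\geq1).
\]
The right-hand side is itself nondecreasing.
Hence, this net is equivalent to the one built from the single constant function $\chi=1$ if and only if the formula is unsatisfiable.
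\hfill$\blacksquare$
\end{pf*}

\subsection{Nets without upper bounds}

Here, the usual residuation test for the inclusion of images applies.

\begin{pf*}{Proof of Theorem~\ref{th:decidable}(ii).}
In a TEG, no arc of the graph of $M$ descends, and all its circuits lie in level $0$.
So $M^*$ has no entry $+\infty$, its first column is real, and each of its rows has finitely many real entries.
Call a node \emph{free} if it has level $0$ or belongs to a disturbed transition or an observable input.

The trajectories are exactly the vectors $M^*\omega$, where $\omega$ is $0$ on level $0$, real or $\eps$ at the other free nodes, and $\eps$ elsewhere.
Indeed, a trajectory has this form with $\omega$ equal to its free entries, by induction along the arcs.
Conversely, let $x=M^*\omega$, and let $i$ be undisturbed.
Then $x_i(k)=F(k)\oplus x_i(k-1)$, where $F(k)$ is row $i$ of the right-hand side of \eqref{eq:lower}.
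As $F$ is nonnegative and nondecreasing, $x_i(k)=F(k)$.

Let $K$ consist of the free columns of $CM^*$.
It follows that a real vector $v$ with $v(0)=0$ belongs to $\B(\G)$ if and only if $K(K\backslash v)=v$.
Here, entries $+\infty$ of $K\backslash v$ occur only for columns that are identically $\eps$, and can be discarded.
We claim that
\begin{equation}\label{eq:image}
\B(\G)\subseteq\B(\G')\quad\Leftrightarrow\quad K'(K'\backslash K)=K .
\end{equation}
The right-hand side places the image of $K$ inside that of $K'$, which proves one direction.
For the other, let $\zeta_0\in\B(\G)$ be a column of $K$ of level $0$, and let $\zeta$ be a column of positive level.
Since $\zeta_0\oplus\lambda\otimes\zeta\in\B(\G)$, the map $v\mapsto K'(K'\backslash v)$ fixes $\zeta_0$ and all vectors $(-\lambda)\otimes\zeta_0\oplus\zeta$.
This map commutes with decreasing limits, because division commutes with infima and each row of $K'$ has finitely many real entries.
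Letting $\lambda\to+\infty$ shows that it fixes $\zeta$.

By Proposition~\ref{pr:pieces}, the entries of $K$ and $K'$ are effectively definable in Presburger arithmetic.
The right-hand side of \eqref{eq:image} is thus a Presburger sentence, whose truth is decidable.
\hfill$\blacksquare$
\end{pf*}

\subsection{Strongly connected nets}

The last case follows from digitization (\cite{henzinger}) and the closure of the constraints under suprema.

\begin{pf*}{Proof of Theorem~\ref{th:decidable}(iii).}
For $\varphi\in[0,1)$, the map $t\mapsto\lfloor t+\varphi\rfloor$ is nondecreasing, fixes $0$, and commutes with integer translations.
It therefore sends trajectories to integer trajectories.

Suppose that all integer elements of $\B(\G)$ belong to $\B(\G')$, and let $v\in\B(\G)$.
For each $\varphi$, choose a trajectory $x^\varphi$ of $\G'$ with observation $\lfloor v+\varphi\rfloor$.
Strong connectivity gives $x_i^\varphi(k)\leq v_1(k+n')+1$, so $x=\sup_\varphi(x^\varphi-\varphi)$ is real.
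The inequalities and equalities in \eqref{eq:lower} and \eqref{eq:upper} are preserved by translations and suprema, and $x(0)=0$.
Hence $x$ is a trajectory of $\G'$, with observation $\sup_\varphi(\lfloor v+\varphi\rfloor-\varphi)=v$.
It thus suffices to compare the observations of integer trajectories.

By (c), an integer trajectory is described by an infinite word whose $t$-th letter is the set of internal transitions firing at time $t$.
Every place between internal transitions lies on an elementary circuit, and so holds at most $n$ tokens.
Token ages matter only up to the largest finite bound.
Therefore, a B\"uchi automaton can check the time windows, the earliest firing rule, and that each transition fires infinitely often.
Projecting onto the observed transitions gives two $\omega$-regular languages, and their equality is decidable (\cite{buchi}).
\hfill$\blacksquare$
\end{pf*}

\begin{thebibliography}{99}

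\bibitem[Almagor et~al.(2022)]{almagor}
Almagor, S., Boker, U., and Kupferman, O. (2022). What's decidable about weighted automata? \emph{Information and Computation}, 282, 104651.

\bibitem[Alur and Dill(1994)]{alur}
Alur, R. and Dill, D.L. (1994). A theory of timed automata. \emph{Theoretical Computer Science}, 126(2), 183--235.

\bibitem[Baccelli et~al.(1992)]{baccelli}
Baccelli, F., Cohen, G., Olsder, G.J., and Quadrat, J.P. (1992). \emph{Synchronization and Linearity: An Algebra for Discrete Event Systems}. Wiley.

\bibitem[B\"uchi(1962)]{buchi}
B\"uchi, J.R. (1962). On a decision method in restricted second order arithmetic. In \emph{Logic, Methodology and Philosophy of Science}, 1--11. Stanford University Press.

\bibitem[Cohen et~al.(1989)]{cohen}
Cohen, G., Moller, P., Quadrat, J.P., and Viot, M. (1989). Algebraic tools for the performance evaluation of discrete event systems. \emph{Proceedings of the IEEE}, 77(1).

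\bibitem[Comon and Jurski(1998)]{comon}
Comon, H. and Jurski, Y. (1998). Multiple counters automata, safety analysis and Presburger arithmetic. In \emph{Computer Aided Verification}, LNCS 1427, 268--279.

\bibitem[Declerck(2011)]{declerck}
Declerck, P. (2011). From extremal trajectories to token deaths in P-time event graphs. \emph{IEEE Transactions on Automatic Control}, 56(2), 463--467.

\bibitem[Hardouin et~al.(2010)]{hardouin2010}
Hardouin, L., Maia, C.A., Cottenceau, B., and Lhommeau, M. (2010). Observer design for $(\max,+)$ linear systems. \emph{IEEE Transactions on Automatic Control}, 55(2), 538--543.

\bibitem[Hardouin et~al.(2018)]{hardouin2018}
Hardouin, L., Cottenceau, B., Shang, Y., and Raisch, J. (2018). Control and state estimation for max-plus linear systems. \emph{Foundations and Trends in Systems and Control}, 6(1), 1--116.

\bibitem[Henzinger et~al.(1992)]{henzinger}
Henzinger, T.A., Manna, Z., and Pnueli, A. (1992). What good are digital clocks? In \emph{ICALP}, LNCS 623, 545--558.

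\bibitem[Jan\v{c}ar(1995)]{jancar}
Jan\v{c}ar, P. (1995). Undecidability of bisimilarity for Petri nets and some related problems. \emph{Theoretical Computer Science}, 148(2), 281--301.

\bibitem[Khansa et~al.(1996)]{khansa}
Khansa, W., Denat, J.P., and Collart-Dutilleul, S. (1996). P-time Petri nets for manufacturing systems. In \emph{International Workshop on Discrete Event Systems}, 94--102.

\bibitem[Kone\v{c}n\'y(2014)]{konecny}
Kone\v{c}n\'y, F. (2014). PTIME computation of transitive closures of octagonal relations. arXiv:1402.2102.

\bibitem[Krob(1994)]{krob}
Krob, D. (1994). The equality problem for rational series with multiplicities in the tropical semiring is undecidable. \emph{International Journal of Algebra and Computation}, 4(3), 405--425.

\bibitem[Lasota and Poturalski(2009)]{lasota}
Lasota, S. and Poturalski, M. (2009). Undecidability of performance equivalence of Petri nets. arXiv:0910.5819.

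\bibitem[Minsky(1967)]{minsky}
Minsky, M.L. (1967). \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.

\bibitem[Schrijver(1986)]{schrijver}
Schrijver, A. (1986). \emph{Theory of Linear and Integer Programming}. Wiley.

\bibitem[Stockmeyer and Meyer(1973)]{stockmeyer}
Stockmeyer, L.J. and Meyer, A.R. (1973). Word problems requiring exponential time. In \emph{ACM Symposium on Theory of Computing}, 1--9.

\bibitem[Tirp\'ak et~al.(2026)]{tirpak}
Tirp\'ak, D., Zorzenon, D., and Raisch, J. (2026). A Luenberger observer for P-time event graphs. arXiv:2608.01371.

\bibitem[Zorzenon(2025)]{thesis}
Zorzenon, D. (2025). \emph{Modeling, Analysis, and Control of Discrete-Event Systems Described by Time-Window Constraints}. Ph.D. thesis, Technische Universit\"at Berlin.

\bibitem[Zorzenon et~al.(2022)]{zbr}
Zorzenon, D., Balun, J., and Raisch, J. (2022). Weak consistency of P-time event graphs. arXiv:2206.00478.

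\bibitem[Zorzenon and Raisch(2025)]{zr}
Zorzenon, D. and Raisch, J. (2025). Infinite precedence graphs for consistency verification in P-time event graphs. arXiv:2504.05056.

\end{thebibliography}

\end{document}
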